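# The Price of Small Memory in TD Learning: Sharp Sample Bounds for Single-Agent and Federated Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal Difference (TD) learning with iterate averaging attains the optimal convergence rate with stepsizes that ignore the conditioning of the problem. The conditioning reappears in the time this rate takes to set in. Least-squares TD (LSTD) has no such delay, but it stores a $d\times d$ matrix for $d$ features. We prove that the delay is unavoidable without nearly quadratic memory. There are problems of condition number $\kappa$ that LSTD solves to relative squared error $\epsilon$ from $O(d)$ samples, but on which every algorithm with $d^2/(\mathrm{poly}(\kappa/\epsilon)\ln d)$ bits of memory needs $\Omega(d\sqrt\kappa\ln(1/\epsilon))$ samples. Accelerated stochastic gradient descent shows that this is sharp. Federated protocols with compressed uploads obey the same bound and also need $\Omega(\sqrt\kappa\ln(1/\epsilon))$ rounds, even with identical environments and an unrestricted server. The hard problems are Gaussian regressions, so the result also proves a conjecture of Sharan, Sidford and Valiant in the case of noisy responses and memory $d^{2-\delta}$.

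**Index Terms.** Reinforcement learning, federated learning, memory–sample tradeoffs, lower bounds.

## I. Introduction

Policy evaluation with linear function approximation has two classical solutions. TD learning stores $O(d)$ numbers, and a federated version sends $O(d)$ numbers per round. LSTD [2] stores $d^2$ numbers, and its accuracy does not depend on how well the features are conditioned.

Naskar, Thoppe, Negi and Gupta [1] showed that federated TD with Polyak–Ruppert averaging converges at the rate $\tilde O(1/(NT))$ with $N$ agents and $T$ iterations. Their stepsizes do not involve the unknown smallest eigenvalue of the TD matrix. However, their constants, and the time from which their bound holds, blow up as this eigenvalue shrinks. Later tuning-free analyses [3], [4] also do not recover LSTD's indifference to conditioning.

Low-rank and sketched methods [5], [6] try to combine the data efficiency of LSTD with the memory of TD. Whether this is possible in general is a question about all algorithms, and existing lower bounds do not answer it. The classical $\sqrt\kappa$ bounds assume access only through gradients or matrix–vector products [7], [8]. Their distributed counterparts assume that iterates stay in a linear span [9]. A TD learner sees raw samples and may process them in any way.

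For unrestricted algorithms, Raz [10] proved a memory–sample tradeoff for parity learning. The closest work to ours is by Sharan, Sidford and Valiant [11]. They showed that nearly noiseless isotropic Gaussian regression with $d^2/4$ bits needs $\Omega(d\ln\ln(1/\epsilon))$ samples when $\epsilon$ is sufficiently small in terms of $d$. They conjectured that ill-conditioned Gaussian designs force $d\cdot\mathrm{poly}(\kappa)$ samples. Other memory bounds concern one pass over a fixed data set [12] or queries to a nonsmooth function [13].

Our contributions are as follows.

- **A sharp memory–sample tradeoff.** Subquadratic memory costs a factor $\sqrt\kappa\ln(1/\epsilon)$ in samples, in both the discounted and average-reward settings. To our knowledge, this is the first polynomial separation of this kind for linear TD learning or Gaussian regression.
- **A limit on federated speedup.** With compressed uploads, the same total number of samples is needed, and so are $\sqrt\kappa\ln(1/\epsilon)$ rounds.
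- **A proof method.** A short message about a batch of samples is sensitive to few directions. These directions are hidden, but we recover them by running the encoder on a fixed set of ghost batches. They then play the role that queries play in an oracle lower bound.

**Table I. Comparison on Gaussian problems.**

| Reference | Type | Algorithms | Cost |
|---|---|---|---|
| LSTD [2] | Upper | $O(d^2)$ numbers | $O(d)$ samples |
| Jain et al. [14] | Upper | $O(d)$ numbers | $O(d\sqrt\kappa\ln(d\kappa/\epsilon))$ samples |
| Braverman et al. [8] | Lower | Matrix–vector queries only | $\tilde\Omega(\min\{d,\sqrt\kappa\})$ queries |
| Sharan et al. [11] | Lower | Any, $d^2/4$ bits | $\Omega(d\ln\ln(1/\epsilon))$ samples |
| **This paper** | Lower | Any, $d^2/(\mathrm{poly}(\kappa/\epsilon)\ln d)$ bits | $\Omega(d\sqrt\kappa\ln(1/\epsilon))$ samples |

The proof borrows three ideas. Wishart matrices serve as hard instances in [8]. Our one-step estimate is of van Trees type [15]. The Fisher information of quantized observations is studied in [16].

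## II. Setup and Problem Formulation

A fixed policy induces a Markov chain $(s_t)$ with rewards $y(s)\in\mathbb R$ and features $\phi(s)\in\mathbb R^d$. TD(0) seeks the solution $\theta^*$ of
$$\mathbb E\big[\phi(s_t)(\phi(s_t)-\gamma\phi(s_{t+1}))^\top\big]\theta^*=\mathbb E[\phi(s_t)y(s_t)],$$
where expectations are stationary. In the average-reward setting, $\gamma=1$ and the reward is centered.

Our lower bounds hold for a very simple family. Let $\mathcal P(\kappa,\eta)$ consist of the problems with the following properties.

- **$\mathcal A_1$ (Dynamics).** There is a null state with zero reward and zero features. From it, the chain stays put with probability $1/2$. Otherwise it moves to a fresh state $(y,\phi)$ drawn from a centered Gaussian law on $\mathbb R^{1+d}$. From there it returns to the null state.
- **$\mathcal A_2$ (Conditioning).** Under this Gaussian law, $\Sigma:=\mathbb E[\phi\phi^\top]$ satisfies $\kappa^{-1}I\preceq\Sigma\preceq I$.
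- **$\mathcal A_3$ (Small residual).** Under the same law, $\nu^2:=\mathbb E(y-\phi^\top\theta^*)^2\le\eta\|\theta^*\|^2/\kappa$.

These chains mix in $O(1)$ steps and have average reward zero. For every $\gamma\in[0,1]$, we have $\theta^*=\Sigma^{-1}\mathbb E[\phi y]$. A *sample* is a visit to a non-null state, so samples are IID. The times of these visits do not depend on the problem, and we treat them as part of the learner's randomness.

An output $\hat\theta$ *succeeds* if $\|\hat\theta-\theta^*\|^2\le\epsilon\|\theta^*\|^2$. Throughout, $0<\eta\le\epsilon\le 1$.

On $\mathcal P(\kappa,\eta)$, LSTD is ordinary least squares. By the formula for the mean of an inverse Wishart matrix, its error after $T>d+1$ samples is
$$\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2=\frac{\nu^2d}{T-d-1}.\tag{1}$$
By Markov's inequality, it succeeds with probability at least $0.9$ from $11d+1$ samples, for all $\kappa$ and $\epsilon$.

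We compare LSTD with two kinds of learner.

- An *$m$-bit learner* reads $T$ samples one at a time and keeps $m$ bits between samples. Its output is a function of its final state.
- An *$(N,R,K,m)$ federated protocol* has $N$ agents with independent trajectories of the same problem, and runs for $R$ rounds. In each round, the server broadcasts anything it likes and each agent reads $K$ new samples. What an agent then uploads and what it retains total at most $m$ bits. The server has unlimited memory.

Both may use arbitrary measurable, time-dependent rules and a free shared random seed. They may know all the parameters above.

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The letter $C$ denotes universal constants.

## III. Main Results

There are universal constants $c,\kappa_0,\epsilon_0>0$ such that the following hold whenever $\kappa\ge\kappa_0$ and $0<\eta\le\epsilon\le\epsilon_0$.

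**Theorem III.1 (Bounded memory).** *Suppose that*
$$d\le m\le\Big(\frac\eta\kappa\Big)^{10}\frac{d^2}{\ln d}.\tag{2}$$
*If an $m$-bit learner succeeds with probability greater than $\sqrt\epsilon$ on every problem in $\mathcal P(\kappa,\eta)$, then*
$$T\ge c\,d\sqrt\kappa\,\ln(1/\epsilon).$$

**Theorem III.2 (Compressed uploads).** *Put $\Lambda=\max\{1,NKR/d\}$ and $\Gamma=\Lambda^2\kappa^4/\eta^2$. Suppose that $K\le d/(\Gamma\ln d)$ and $m\le Kd/\Gamma$. If an $(N,R,K,m)$ protocol succeeds with probability greater than $\sqrt\epsilon$ on every problem in $\mathcal P(\kappa,\eta)$, then*
$$NKR\ge c\,d\sqrt\kappa\,\ln(1/\epsilon)\qquad\text{and}\qquad R\ge c\sqrt\kappa\,\ln(1/\epsilon).$$

**Remark III.3 (Sharpness).** The accelerated method of [14] stores $O(d)$ real numbers. On $\mathcal P(\kappa,\eta)$, for $T\ge Cd\sqrt\kappa\ln(d\kappa)$, it satisfies
$$\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\le Ce^{-T/(Cd\sqrt\kappa)}\|\theta^*\|_\Sigma^2+C\nu^2d/T.$$
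It therefore succeeds with probability $0.9$ from $O(d\sqrt\kappa\ln(d\kappa/\epsilon))$ samples. Theorem III.1 matches this up to a constant factor when $\epsilon\le d^{-\Omega(1)}$, and up to a factor $O(\ln d)$ otherwise.

**Remark III.4 (The conjecture of [11]).** Fix $\delta\in(0,1)$, and take $m=d^{2-\delta}$ and $\eta=\epsilon=\epsilon_0$. The hard problems for one value of $\kappa$ also have condition number at most any larger value. So for large $d$, Gaussian regression with condition number at most $\kappa$ needs $c\,d\min\{\sqrt\kappa,d^{\delta/21}\}$ samples, on instances where least squares needs $O(d)$. This is $d\cdot\kappa^{\Omega(1)}$ whenever $\kappa$ is polynomially bounded in $d$. We do not cover noiseless responses or memory $\Theta(d^2)$.

**Remark III.5 (Consequences for TD).** The algorithms of [1] hold $O(Nd)$ numbers across all devices. When a finite-precision implementation fits within (2), Theorem III.1 applies to the whole system, with $T$ the total number of samples. It applies equally after adding momentum, variance reduction or a low-rank preconditioner within the same budget.

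The conclusion also holds for the value error. Failure implies $\|\hat\theta-\theta^*\|_\Sigma^2>(\epsilon/\eta)\nu^2$, whereas (1) is already at most $\nu^2$ at $T=2d+1$.

**Remark III.6 (Finite chains).** Round each coordinate of $(y,\phi)$ to a finite symmetric grid and rescale the features. The resulting chain satisfies the ergodicity, reward and feature assumptions of [1]. A learner can do this rounding itself. As the grid becomes fine and wide, the fixed point converges to $\theta^*$, uniformly over the compact family of problems in Lemma IV.2(iii). The slack in (6) below absorbs the difference, so both lower bounds also hold for finite chains.

## IV. Proofs

Section IV-A derives both theorems from one lemma. Section IV-B proves that lemma through several intermediate results. Section IV-C supplies the remaining technical proofs.

### A. Proofs of Theorems III.1 and III.2

A *staged protocol* reads $J$ batches $X_1,\dots,X_J\in\mathbb R^{b\times(d+1)}$, each with $b$ samples as its rows. The batches are divided into $L$ consecutive stages. The *head* of a stage consists of its first $r:=\lfloor d/(4b)\rfloor$ batches, or all of them if there are fewer.

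Batch $j$ produces a message $M_j=F_j(X_j)\in\{0,1\}^m$. The encoder $F_j$ may depend on the seed, on all messages of earlier stages, and on earlier messages in the head of its own stage. The output may depend on the seed and all messages.

**Lemma IV.1.** *Let $\kappa\ge\kappa_0$, $\Lambda\ge1$ and $\Gamma=\Lambda^2\kappa^4/\eta^2$. Suppose that*
$$Jb\le\Lambda d,\qquad 1\le b\le\frac d{\Gamma\ln d},\qquad m\le\frac{bd}\Gamma.$$
*Then, on some problem in $\mathcal P(\kappa,\eta)$, the protocol succeeds with probability at most $C\epsilon\,e^{CL/\sqrt\kappa}$.*

For small enough $c$ and $\epsilon_0$, this probability is at most $\sqrt\epsilon$ whenever
$$L\le8c\sqrt\kappa\ln(1/\epsilon)+1.\tag{3}$$

*Proof of Theorem III.1.* Suppose that $T<cd\sqrt\kappa\ln(1/\epsilon)$. Take $\Lambda=\sqrt{\kappa/\eta}$, so that $\Gamma=\kappa^5/\eta^3$. Take $b=\lfloor d/(\Gamma\ln d)\rfloor$ and $J=\lceil T/b\rceil$.

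Condition (2) gives $b\ge1$ and $m\le d^2/(2\Gamma^2\ln d)\le bd/\Gamma$. Since $\ln(1/\epsilon)\le\eta^{-1/2}$, we also have $Jb\le T+b\le\Lambda d$.

Let $M_j$ be the learner's state after batch $j$, and put $r$ batches in each stage. Every batch then lies in a head, so this is a staged protocol. Since $rb\ge d/8$, we have $L\le8T/d+1$. Thus (3) holds, which contradicts the assumed success probability. ∎

*Proof of Theorem III.2.* Let a batch be the $b=K$ samples of one agent in one round, and order the batches by round. Let its message be the uploaded and retained bits.

Taking rounds as stages gives a staged protocol with $L=R$. Taking groups of $r$ consecutive batches as stages gives one with $L\le8NKR/d+1$. If either conclusion failed, (3) would hold for one of these protocols. ∎

### B. Proofs of the Key Intermediate Lemmas

Assume the hypotheses of Lemma IV.1. We bound the success probability under a prior on problems, so we may fix the seed.

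**Table II. Parameters.**

| Symbol | Value | Symbol | Value |
|---|---|---|---|
| $\beta$ | $13/\sqrt\kappa$ | $n$ | $d+1+\lceil\beta d\rceil$ |
| $\sigma^2$ | $\eta/(4\kappa)$ | $\alpha$ | $\sqrt{\kappa/\Gamma}$ |
| $J_*$ | $\Lambda d/b$ | $\iota$ | $8\epsilon/\beta$ |
| $p$ | $\lfloor d/2\rfloor$ | $q$ | $d-p$ |

For large $\kappa_0$, the hypotheses give
$$d\ge\Gamma,\quad n\le2d,\quad \frac1d\le\beta^2,\quad\frac{\alpha\Lambda}{\sigma^2}\le\beta,\quad\alpha^2r\ge\frac{\kappa\ln d}8,\quad J_*\ge\max\{J,r\}.\tag{4}$$

We use two published inequalities.

- **Singular values** [17, Theorem II.13]. For an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$, all singular values lie within $\sqrt{n_2}+u$ of $\sqrt{n_1}$ with probability at least $1-2e^{-u^2/2}$.
- **Matrix Azuma** [18, Theorem 7.1]. For symmetric $d\times d$ martingale differences $E_1,\dots,E_k$ of norm at most one, $\mathbb P(\lambda_{\max}(\sum_iE_i)\ge u)\le de^{-u^2/(8k)}$.

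**The prior.** Draw $(\vartheta,W)\in\mathbb R^d\times\mathbb R^{n\times d}$ with density proportional to $e^{-\|B\|_F^2/2}$, where
$$B:=[\,W\vartheta,\ W\,]\in\mathbb R^{n\times(d+1)}.$$
A sample is $(y,\phi)=B^\top g+\sigma z$, with independent $g\sim\mathcal N(0,I_n/(10d))$ and $z\sim\mathcal N(0,I_{d+1})$. Thus
$$X_j=G_jB+\sigma Z_j,$$
where the rows of $G_j$ and $Z_j$ are independent copies of $g$ and $z$.

**Lemma IV.2.**

*(i) Given $\vartheta$, the rows of $W$ are independent with law $\mathcal N(0,(I+\vartheta\vartheta^\top)^{-1})$.*

*(ii) $\mathbb E\|\vartheta\|^{-2}\le2\beta$ and $\mathbb E\|\vartheta\|^4<\infty$.*

*(iii) With probability at least $1/2$, the problem lies in $\mathcal P(\kappa,\eta)$, $\|\vartheta\|^2\le2/\beta$, and $\|\theta^*-\vartheta\|\le\eta\|\vartheta\|/4$.*

**The sensitivity of a message.** Fix an encoder $F$ and a message $\mu$ whose preimage has positive Lebesgue measure. Other messages almost surely do not occur. For $U\in\mathbb R^{b\times(d+1)}$ and a standard Gaussian matrix $Z$, define
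$$\ell(U)=\mathbb P(F(U+\sigma Z)=\mu),\qquad H=\big(I-\operatorname{Cov}(Z\mid F(U+\sigma Z)=\mu)\big)_+.$$
Here $Z$ is viewed as a vector, and $(\cdot)_+$ is the positive part of a symmetric matrix.

Each of the $b$ rows has a $d\times d$ diagonal block in $H$, indexed by its feature coordinates. Let $Q(F,U,\mu)$ be the average of these blocks, and let
$$\tilde Q(F,U)=\mathbb E_Z\,Q(F,U,F(U+\sigma Z)).$$

**Lemma IV.3.**

*(i) $\nabla\ln\ell(U)=\sigma^{-1}\mathbb E[Z\mid F(U+\sigma Z)=\mu]$, and $-\nabla^2\ln\ell(U)\preceq\sigma^{-2}H$.*

*(ii) $0\preceq Q\preceq I$, and $\|\tilde Q(F,U)\|_F^2\le3m/b$.*

*(iii) Let $Y\in\mathbb R^{b\times d}$ have columns $Y_i$, let $\omega\in\mathbb R^d$, and put $\Delta_i=[\,0,\ Y_i\omega^\top]$. Then $\sum_i\langle\Delta_i,H\Delta_i\rangle\le b\|Y\|^2\,\omega^\top Q\omega$.*

Write $\ell_j$ for the function $\ell$ of $(F_j,M_j)$, and put $Q_j=Q(F_j,G_jB,M_j)$.

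**Ghost batches.** The matrices $Q_j$ depend on the unknown $B$. We approximate their sum using only a few linear combinations of its rows. Draw further independent copies $G'_1,\dots,G'_r$ of $G_1$, which the protocol never sees. Let $J_k$ be the number of batches in the first $k$ stages, and set
$$\hat Q_k=\frac1{rJ_*}\sum_{i=1}^r\sum_{j\le J_k}\tilde Q(F_j,G_i'B),\qquad0\le k\le L.$$
The same $r$ ghosts serve for every encoder. Let $S_k$ be the span of the eigenvectors of $\hat Q_k$ with eigenvalue above $\alpha$. In particular, $S_0=\{0\}$. Finally, set $S_{L+1}=\operatorname{span}(\hat\theta)$.

**Lemma IV.4.** *Every $S_k$ has dimension at most $3d/\kappa$. For each $k\le L$, with probability at least $1-d^{-5}$,*
$$\sum_{j\le J_k}\omega^\top Q_j\omega\le3\alpha J_*\|\omega\|^2\quad\text{for all }\omega\perp S_k.\tag{5}$$

We measure progress by
$$\psi_k=\frac1{\operatorname{dist}(\vartheta,S_k)^2+\iota}.$$

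**Lemma IV.5.** *There is a universal $C_1$ such that, for $0\le k\le L$,*
$$\mathbb E\psi_{k+1}\le(1+C_1\beta)\,\mathbb E\psi_k+C_1\beta^2.$$

*Proof of Lemma IV.1.* By Lemma IV.5, the quantity $\mathbb E\psi_k+\beta$ grows by a factor of at most $1+C_1\beta$ per stage. By Lemma IV.2(ii), $\mathbb E\psi_0\le2\beta$. Hence $\mathbb E\psi_{L+1}\le3\beta e^{C_1\beta(L+1)}$.

On the event of Lemma IV.2(iii), success implies
$$\|\hat\theta-\vartheta\|\le\big(\sqrt\epsilon\,(1+\eta/4)+\eta/4\big)\|\vartheta\|\le\tfrac32\sqrt\epsilon\,\|\vartheta\|\le\tfrac34\sqrt\iota.\tag{6}$$
This gives $\psi_{L+1}\ge1/(2\iota)$. By Markov's inequality, that event and success occur together with probability at most $48\epsilon\,e^{C_1\beta(L+1)}$. The event has probability at least $1/2$, so some problem in it has success probability at most twice this bound. ∎

*Proof of Lemma IV.4.* Lemma IV.3(ii) and $J_k\le J_*$ give $\|\hat Q_k\|_F^2\le3m/b$. Thus $\dim S_k\le3m/(b\alpha^2)\le3d/\kappa$ for $k\le L$. The bound for $S_{L+1}$ is immediate.

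Let $\bar Q_j=\mathbb E_G\tilde Q(F_j,GB)$, where only a fresh copy $G$ of $G_1$ is averaged. Given $B$ and the earlier batches, $F_j$ is fixed and $Q_j$ has mean $\bar Q_j$. By matrix Azuma,
$$\sum_{j\le J_k}(Q_j-\bar Q_j)\preceq\alpha J_*I,$$
except with probability $de^{-\alpha^2J_*/8}$.

Now condition on $B$ and all the real batches. Then $\hat Q_k$ is an average of $r$ independent matrices between $0$ and $I$, each with mean $J_*^{-1}\sum_{j\le J_k}\bar Q_j$. A second application gives
$$J_*^{-1}\sum_{j\le J_k}\bar Q_j\preceq\hat Q_k+\alpha I,$$
except with probability $de^{-\alpha^2r/8}$.

By (4), the two failure probabilities total at most $2d^{1-\kappa/64}\le d^{-5}$. Since $\omega^\top\hat Q_k\omega\le\alpha\|\omega\|^2$ for $\omega\perp S_k$, (5) follows. ∎

*Proof of Lemma IV.5.* We first reveal enough to determine $S_k$ and $S_{k+1}$. We then move $\vartheta$ in directions that the earlier messages barely detect.

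**Step 1: Conditioning.** Consider the ghost matrices $G_i'$ and the matrices $G_j$ in the head of stage $k+1$. For $k=L$, this head is empty. Together these matrices have at most $2rb\le p$ rows.

Choose an orthogonal $n\times n$ matrix $O$, as a function of them, whose first $p$ rows span a space containing those rows. Split $OW$ into its first $p$ rows $W_1$ and its remaining rows $W_2$. The prior is invariant under $W\mapsto OW$. Let $\Pi$ be the projector onto $\ker W_1$, which has rank $q$ almost surely.

Let $\mathcal F$ be generated by:

- all the matrices $G_j$ and $G_i'$;
- the messages of the first $k$ stages;
- the matrices $Z_j$ in the head of stage $k+1$;
- $W_1$ and $W_1\vartheta$.

Then $\mathcal F$ determines every $G_i'B$ and every batch in the head of stage $k+1$. It therefore determines all encoders of that stage, or the output if $k=L$. So both $S_k$ and $S_{k+1}$ are $\mathcal F$-measurable.

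Given $\mathcal F$, the free coordinates are $(\Pi\vartheta,W_2)$. By Bayes' rule, their density is proportional to $e^{-\Psi(B)}$, where
$$\Psi(B)=\tfrac12\|B\|_F^2-\sum_{j\le J_k}\ln\ell_j(G_jB).$$

**Step 2: Directions.** Let $P$ and $P'$ project onto $S_k^\perp$ and $S_{k+1}^\perp$. Write $\psi=\psi_k$ and $\psi'=\psi_{k+1}$, and put
$$\omega=\psi P\vartheta,\qquad\omega'=\psi'P'\vartheta,\qquad\chi=\langle\omega,\vartheta\rangle=1-\iota\psi\in[0,1].$$
For $i\le d$, let $a_i=\Pi e_i$, where $e_i$ is the $i$-th basis vector. Define the vector field $\xi_i$ by
$$\dot\vartheta=\chi a_i,\qquad\dot W=-Wa_i\omega^\top.$$
It moves only the free coordinates, because $W_1a_i=0$. Along the straight line in direction $\xi_i$, the first two derivatives of $B$ are
$$\dot B=[\,0,\ -Wa_i\omega^\top],\qquad\ddot B=[\,-2\chi\langle a_i,\omega\rangle Wa_i,\ 0\,].\tag{7}$$

Put $D_i=\partial_{\xi_i}\Psi-\operatorname{div}\xi_i$, and let $D=(D_i)_{i\le d}$. Integration by parts, justified in Section IV-C, gives
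$$\mathbb E[\omega'_iD_i\mid\mathcal F]=\mathbb E[\partial_{\xi_i}\omega_i'\mid\mathcal F],\tag{8}$$
$$\mathbb E[D_i^2\mid\mathcal F]=\mathbb E\big[\operatorname{tr}((\nabla\xi_i)^2)+\langle\dot B,\nabla^2\Psi\,\dot B\rangle+\langle\nabla\Psi,\ddot B\rangle\mid\mathcal F\big].\tag{9}$$
Here $\nabla\xi_i$ is the Jacobian in the free coordinates, while $\nabla\Psi$ and $\nabla^2\Psi$ are derivatives in $B$.

**Step 3: The first moment.** Direct differentiation gives
$$\sum_i\partial_{\xi_i}\omega_i'=\chi\big(\psi'\operatorname{tr}(P'\Pi)-2\psi'^2\|\Pi P'\vartheta\|^2\big)\ge q'\chi\psi',\tag{10}$$
where $q':=q-3d/\kappa-2\ge(1-\beta)q$. We used $\operatorname{tr}(P'\Pi)\ge q-\dim S_{k+1}$ and $\psi'\|P'\vartheta\|^2\le1$.

**Step 4: The second moment.** We sum each term of (9) over $i$.

*Term 1.* The Jacobian of $\xi_i$ is block triangular, since $\dot\vartheta$ does not depend on $W_2$. Its diagonal blocks are $x\mapsto2\iota\psi\langle\omega,x\rangle a_i$ and $\Delta\mapsto-\Delta a_i\omega^\top$. Hence
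$$\sum_i\operatorname{tr}((\nabla\xi_i)^2)=(4\iota^2\psi^2+n-p)\|\Pi\omega\|^2\le(n+4)\|\omega\|^2.$$

*Term 2.* Apply Lemma IV.3(i) and (iii) with $Y=G_jW\Pi$. This gives
$$\sum_i\langle\dot B,\nabla^2\Psi\,\dot B\rangle\le\|W\Pi\|_F^2\|\omega\|^2+\frac b{\sigma^2}\sum_{j\le J_k}\|G_jW\|^2\,\omega^\top Q_j\omega.$$

*Term 3.* By Lemma IV.3(i), the first column of $\nabla\Psi$ is
$$h=W\vartheta-\sigma^{-1}\sum_{j\le J_k}G_j^\top\bar z_j,$$
where $\bar z_j$ is the conditional mean of the first column of $Z_j$ given $B$, $G_j$, $F_j$ and $M_j$. Given $B$, the summands are martingale differences. Jensen's inequality gives $\mathbb E\|G_j^\top\bar z_j\|^2\le\mathbb E\|G_j\|_F^2\le b$. With Lemma IV.2(i), this yields $\mathbb E\|h\|^2\le n+\Lambda d/\sigma^2$. By (7),
$$\sum_i\langle\nabla\Psi,\ddot B\rangle=-2\chi\langle h,W\Pi\omega\rangle\le\beta d\|W\|^2\|\omega\|^2+\frac{\|h\|^2}{\beta d}.$$
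The last summand has mean at most $C\Lambda\kappa^{3/2}/\eta\le Cd$.

Combining the three terms gives $\mathbb E\|D\|^2\le\mathbb EV+Cd$, where
$$V=\big(n+4+\|W\Pi\|_F^2+\beta d\|W\|^2\big)\|\omega\|^2+\frac b{\sigma^2}\sum_{j\le J_k}\|G_jW\|^2\,\omega^\top Q_j\omega.$$

Let $\mathcal E$ be the event that (5) holds and that
$$\|W\|\le3\sqrt d,\qquad\max_j\|G_j\|\le1,\qquad\|W\Pi\|_F^2\le(1+\beta)(n-p)q.$$
By Lemma IV.2(i), $W$ is a standard Gaussian matrix times a contraction. By the same lemma, given $\vartheta$ and $W_1$, the variable $\|W\Pi\|_F^2=\|W_2\Pi\|_F^2$ is stochastically dominated by a chi-square variable with $(n-p)q$ degrees of freedom. The singular value bound, the chi-square tail bound and $J\le d^2$ now give $\mathbb P(\mathcal E^c)\le d^{-4}$.

Inequality (5) holds simultaneously for all vectors orthogonal to $S_k$, so it applies to our random $\omega$. On $\mathcal E$, the last term of $V$ is therefore at most
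$$\frac b{\sigma^2}\cdot9d\cdot3\alpha J_*\|\omega\|^2=\frac{27\alpha\Lambda}{\sigma^2}d^2\|\omega\|^2\le27\beta d^2\|\omega\|^2.$$
Also $n-p\le(1+C\beta)q$. Hence $V\le(1+C\beta)q^2\|\omega\|^2$ on $\mathcal E$.

In general, $Q_j\preceq I$ and $\|\omega\|^2\le1/\iota\le1/\eta$. Gaussian moment bounds then give
$$(\mathbb EV^2)^{1/2}\le C\Lambda d^2/(\eta\sigma^2)\le Cd^3.$$
By Cauchy–Schwarz, $\mathbb E[V\mathbf 1_{\mathcal E^c}]\le Cd$. We conclude that
$$\mathbb E\|D\|^2/q'^2\le(1+C\beta)\,\mathbb E\|\omega\|^2+C/d.\tag{11}$$

**Step 5: Conclusion.** Expand $\mathbb E\|\omega'-D/q'\|^2\ge0$ and use (8), (10) and (11):
$$0\le\mathbb E\big[\|\omega'\|^2-2\chi\psi'+\|\omega\|^2\big]+C\beta\,\mathbb E\|\omega\|^2+C/d.$$
We have $\|\omega\|^2=\psi-\iota\psi^2$, and likewise for $\omega'$. The bracket therefore equals
$$\psi-\psi'-\iota(\psi-\psi')^2\le\psi-\psi'.$$
Since $\|\omega\|^2\le\psi$ and $1/d\le\beta^2$, the lemma follows. ∎

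### C. Proofs of the Remaining Technical Results

*Proof of Lemma IV.2.* Statement (i) follows from $\|B\|_F^2=\operatorname{tr}(W(I+\vartheta\vartheta^\top)W^\top)$.

Integrating out $W$ shows that $\vartheta$ has density proportional to $(1+\|\vartheta\|^2)^{-n/2}$. So $\|\vartheta\|^2$ is a ratio of independent chi-square variables with $d$ and $n-d$ degrees of freedom. This gives $\mathbb E\|\vartheta\|^{-2}=(n-d)/(d-2)\le2\beta$. It also gives $\mathbb E\|\vartheta\|^4<\infty$, since $n-d>4$. This proves (ii). Moreover, $1\le\|\vartheta\|^2\le2/\beta$ with probability at least $3/4$ when $\kappa_0$ is large.

Integrating out $\vartheta$ instead multiplies the standard Gaussian density of $W$ by $\det(W^\top W)^{-1/2}$. Thus $W^\top W$ is Wishart with $n-1$ degrees of freedom. We have $\sqrt{n-1}-\sqrt d\ge\beta\sqrt d/3$. Apply the singular value bound with $u=\beta\sqrt d/12$. With probability at least $3/4$, all singular values of $W$ lie in $[\beta\sqrt d/4,\,3\sqrt d]$.

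On both events, $\Sigma=W^\top W/(10d)+\sigma^2I$ satisfies $\mathcal A_2$. Since $\mathbb E[\phi y]=(\Sigma-\sigma^2I)\vartheta$,
$$\|\theta^*-\vartheta\|=\sigma^2\|\Sigma^{-1}\vartheta\|\le\eta\|\vartheta\|/4.$$
Finally,
$$\nu^2\le\mathbb E(y-\phi^\top\vartheta)^2=\sigma^2(1+\|\vartheta\|^2)\le\frac{\eta\|\vartheta\|^2}{2\kappa}\le\frac{\eta\|\theta^*\|^2}\kappa.$$
This verifies $\mathcal A_3$ and proves (iii). ∎

*Proof of Lemma IV.3.* (i) The function $\ell(U)$ is the integral of the $\mathcal N(U,\sigma^2I)$ density over $F^{-1}(\mu)$. Differentiating under the integral gives the gradient formula. It also gives $-\sigma^2\nabla^2\ln\ell=I-\operatorname{Cov}(Z\mid F(U+\sigma Z)=\mu)\preceq H$.

(ii) Since $0\preceq H\preceq I$, the same holds for $Q$. Put $M=F(U+\sigma Z)$, and let $c_l$ be the eigenvalues of $\operatorname{Cov}(Z\mid M)$. Gaussian laws maximize entropy at a given covariance, so
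$$m\ln2\ge I(Z;M)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid M)\,\|\,\mathcal N(0,I)\big)\ge\tfrac12\mathbb E\sum_l(c_l-1-\ln c_l).$$
Now $x-1-\ln x\ge(1-x)_+^2/2$ for $x>0$. Hence $\mathbb E\|H\|_F^2\le4m\ln2\le3m$. Convexity gives $\|Q\|_F^2\le\|H\|_F^2/b$, and then $\|\tilde Q\|_F^2\le3m/b$.

(iii) The map $x\mapsto\langle[0,x\omega^\top],H[0,x\omega^\top]\rangle$ is a positive semidefinite quadratic form on $\mathbb R^b$. Its matrix $A$ has trace $b\,\omega^\top Q\omega$. The sum in question is $\operatorname{tr}(AYY^\top)\le\|Y\|^2\operatorname{tr}A$. ∎

*Proof of (8) and (9).* Work conditionally on $\mathcal F$ and drop the index $i$. For a smooth function $f$,
$$\operatorname{div}(e^{-\Psi}f\xi)=e^{-\Psi}(\partial_\xi f-fD).$$
If a smooth vector field and its divergence are both integrable, the divergence integrates to zero. This gives $\mathbb E[fD]=\mathbb E[\partial_\xi f]$, and hence (8).

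Now take $f=D$ and put $\zeta=\partial_\xi\xi$. Let $\Psi''$ be the second derivative of $\Psi$ along the straight line in direction $\xi$. Then
$$\mathbb ED^2=\mathbb E[\partial_\xi D]=\mathbb E\big[\Psi''+\partial_\zeta\Psi-\partial_\xi\operatorname{div}\xi\big].$$
One more integration by parts gives
$$\mathbb E[\partial_\zeta\Psi]=\mathbb E[\operatorname{div}\zeta]=\mathbb E\big[\partial_\xi\operatorname{div}\xi+\operatorname{tr}((\nabla\xi)^2)\big].$$
Since $\Psi''=\langle\dot B,\nabla^2\Psi\,\dot B\rangle+\langle\nabla\Psi,\ddot B\rangle$, this proves (9).

It remains to check integrability. Each preimage $F_j^{-1}(M_j)$ has a bounded subset of positive measure, so $\ln(1/\ell_j(U))=O(1+\|U\|_F^2)$. Jensen's inequality gives
$$\exp\big(\tfrac14\mathbb E[\|Z\|_F^2\mid F_j(U+\sigma Z)=M_j]\big)\le\mathbb Ee^{\|Z\|_F^2/4}\big/\ell_j(U).$$
Thus the first two derivatives of $\ln\ell_j$ grow at most polynomially in $U$. The functions $\chi,\omega,\omega'$ and their derivatives are bounded, because $\iota>0$.

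Every quantity integrated above is therefore bounded by $1+\|\vartheta\|^2$ times a polynomial in $\|B\|_F$ with $\mathcal F$-measurable coefficients. By Lemma IV.2(i), $\|B\|_F$ has all moments, and by Lemma IV.2(ii), $\|\vartheta\|$ has a fourth moment. These bounds are thus conditionally integrable almost surely. ∎

## V. Conclusion and Future Directions

Iterate averaging removes the unknown eigenvalue from the stepsize of TD learning. We have shown that no algorithm can remove it from the sample complexity without nearly quadratic memory. Within the range (2), the price is the classical acceleration factor $\sqrt\kappa\ln(1/\epsilon)$. Federated protocols with compressed uploads pay it both in samples and in rounds.

Three questions remain open. First, the exponent in (2) is not optimized, and for nearly linear memory it limits the sharp bound to $\kappa$ up to about $d^{1/10}$. Second, the proof needs at least inverse-polynomial noise, so the noiseless form of the conjecture in [11] is unresolved. Third, our hard chains mix in constant time and have a symmetric TD matrix. Slowly mixing, non-reversible chains may make small memory more costly still.

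## References

[1] A. Naskar, G. Thoppe, U. Negi, V. Gupta, "Parameter-free federated TD learning with Markov noise in heterogeneous environments," arXiv:2510.07436, 2025.

[2] S. Bradtke, A. Barto, "Linear least-squares algorithms for temporal difference learning," *Machine Learning*, 1996.

[3] Y. Li, M. Schmidt, R. Babanezhad, S. Vaswani, "Towards parameter-free temporal difference learning," arXiv:2603.02577, 2026.

[4] W.-C. Lee, F. Orabona, "A single stepsize suffices for unprojected linear TD(0)," arXiv:2606.24981, 2026.

[5] C. Gehring, Y. Pan, M. White, "Incremental truncated LSTD," *IJCAI*, 2016.

[6] Y. Pan, E. S. Azer, M. White, "Effective sketching methods for value function approximation," *UAI*, 2017.

[7] A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[8] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

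[9] Y. Arjevani, O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[10] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," *FOCS*, 2016.

[11] V. Sharan, A. Sidford, G. Valiant, "Memory-sample tradeoffs for linear regression with small error," *STOC*, 2019.

[12] Y. Dagan, G. Kur, O. Shamir, "Space lower bounds for linear prediction in the streaming model," *COLT*, 2019.

[13] A. Marsden, V. Sharan, A. Sidford, G. Valiant, "Efficient convex optimization requires superlinear memory," *COLT*, 2022.

[14] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford, "Accelerating stochastic gradient descent for least squares regression," *COLT*, 2018.

[15] R. Gill, B. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[16] L. Barnes, Y. Han, A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *JMLR*, 2020.

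[17] K. Davidson, S. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[18] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 2012.
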